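# Determinant-based approximation of the Fermi–Dirac electron count

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly accurate pole expansion of the Fermi operator needs a number of shifted matrices that grows logarithmically with the product of inverse temperature and spectral width. We remove this growth for the trace of the operator, the number of electrons, by using the log-determinants of the shifted matrices. The least uniform error with which $Q$ complex logarithms approximate the Fermi–Dirac function on the whole real line is $e^{-\pi Q}$, up to absolute constant factors. We also give a closed formula that uses log-determinants and resolvent traces at the first $Q$ Matsubara frequencies. Six frequencies give the electron count to within $2\times10^{-7}$ per basis function, for every Hermitian matrix and every positive temperature.

## 1. Introduction

Let $H$ be a Hermitian $N\times N$ Hamiltonian, $\beta$ the inverse temperature and $\mu$ the chemical potential. We write the Fermi operator and the number of electrons as
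$$
\rho=1-f(X),\qquad N_e(\mu)=\operatorname{Tr}\rho,\qquad X=\frac{\beta(H-\mu)}{\pi},\qquad f(x)=\tanh\frac{\pi x}{2}.
$$
Usually $N_e$ is prescribed and $\mu$ is not. A method that avoids diagonalization must then evaluate $N_e(\mu)$ repeatedly, which is a recognized part of its cost [8, 9].

The standard tool is a pole expansion
$$
f(x)\approx w_0+\operatorname{Re}\sum_{j=1}^Q\frac{w_j}{x-z_j},\qquad \operatorname{Im}z_j>0, \tag{1}
$$
which requires $Q$ matrix factorizations. For spectral width $\Delta E$ and accuracy $\epsilon$, Lin, Lu, Ying and E [10] obtained $Q=O(\log(\beta\Delta E)\log(1/\epsilon))$ by contour integration. Moussa [13] computed minimax expansions, for which empirically $Q\approx\pi^{-2}\log(\pi\beta\Delta_{\rm occ})\log(1/\epsilon)$, where $\Delta_{\rm occ}$ is the occupied bandwidth.

Within the class (1), the growth with $\beta$ is unavoidable. By Zolotarev's theorem, a rational function of degree $2Q$ approximates $\operatorname{sgn}x$ on $a\le|x|\le b$ with error at least $\exp(-\pi^2Q/\log(b/a))$; see [1]. Since $|f(x)-\operatorname{sgn}x|\le2e^{-\pi|x|}$, accuracy $\epsilon<1/2$ for all energies within $E_M$ of $\mu$ forces
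$$
Q\ge\frac1{\pi^2}\log\frac1{2\epsilon}\,\log\frac{\beta E_M}{\log(2/\epsilon)}. \tag{2}
$$
This applies even if (1) is used only for the trace, as one sees by taking $H$ to be a multiple of the identity.

A factorization, however, also yields
$$
L(z)=\operatorname{Tr}\log(X-z),\qquad\operatorname{Im}z>0,
$$
where $\log$ is the principal branch. Indeed, the $k$-th pivot of Gaussian elimination on $X-z$ is the reciprocal of the last diagonal entry of $(X_k-z)^{-1}$, with $X_k$ the leading $k\times k$ block. It therefore lies in the lower half plane. The sum of the logarithms of the pivots is analytic in $z$ and differs from $L(z)$ by a multiple of $2\pi i$. Letting $z\to i\infty$ shows that the multiple is zero.

Counting states by the phase of a determinant is an old idea. It underlies Lloyd's formula [11], which Zeller used at finite temperature [15]. Lin, García, Huhs and Yang [9] estimate $N_e(\mu)$ by integrating inertia counts at real shifts against $f'$, and then refine with a pole expansion. To our knowledge, the number of determinants needed for a given accuracy has not been determined.

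We determine it here for expansions of the form
$$
F(x)=w_0+\operatorname{Re}\sum_{j=1}^Qw_j\log(x-z_j),\qquad w_0\in\mathbb R,\quad w_j\in\mathbb C,\quad\operatorname{Im}z_j>0. \tag{3}
$$
The value $N-\operatorname{Tr}F(X)$ is obtained from $L(z_1),\dots,L(z_Q)$ and is within $N\sup_{\mathbb R}|f-F|$ of $N_e(\mu)$. Let $\mathcal E_Q$ be the infimum of $\sup_{\mathbb R}|f-F|$ over (3). Our main result is
$$
c\,e^{-\pi Q}\le\mathcal E_Q\le C\,e^{-\pi Q},\qquad Q\ge1. \tag{4}
$$
Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Thus $\pi^{-1}\log(1/\epsilon)+O(1)$ factorizations give the count to within $\epsilon N$, whatever the value of $\beta\Delta E$.

Section 2 derives an explicit formula that also uses resolvent traces. Sections 3 and 4 prove the upper and lower bounds in (4). Section 4 also treats adaptively chosen shifts, and shows that the same rate governs the update of the whole Fermi operator under a fixed change of $\beta\mu$. Numerical values are given in Section 5.

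## 2. Logarithmic expansions based on Matsubara frequencies

Cohen, Rodriguez Villegas and Zagier [3] accelerate an alternating series by reweighting its first terms with partial sums of the coefficients of an orthogonal polynomial. We treat the Matsubara series of $f$ in a similar way. Its terms do not alternate, and we make up for this by attaching a logarithm to each pole. The weights come from a rational function familiar from proofs of Apéry's theorem on $\zeta(3)$ [2, 14].

### 2.1. The weights

Let $P_Q$ be the Legendre polynomial and put $p(t)=P_Q(2e^{-t}-1)$. By Rodrigues' formula,
$$
\int_0^\infty e^{-\xi t}p(t)\,dt=\frac{(\xi-1)\cdots(\xi-Q)}{\xi(\xi+1)\cdots(\xi+Q)}.
$$
The square of this function has the partial fraction expansion
$$
A_Q\sum_{k=0}^Q\Bigl(\frac{\alpha_k}{(\xi+k)^2}+\frac{\gamma_k}{\xi+k}\Bigr),
$$
where, with $h_n=1+\frac12+\dots+\frac1n$ and $h_0=0$,
$$
\alpha_k=\frac1{A_Q}\binom Qk^2\binom{Q+k}k^2,\qquad \gamma_k=-2\alpha_k\,(h_{Q+k}+h_{Q-k}-2h_k).
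$$
We choose $A_Q$ so that $\sum\alpha_k=1$. It is the Apéry number
$$
A_Q=\sum_{k=0}^Q\binom Qk^2\binom{Q+k}k^2\asymp Q^{-3/2}(1+\sqrt2)^{4Q}.
$$
The square is $O(\xi^{-2})$ at infinity, so $\sum\gamma_k=0$. Inverting the Laplace transform gives
$$
(p*p)(t):=\int_0^tp(t')p(t-t')\,dt'=A_Q\sum_{k=0}^Q(\alpha_kt+\gamma_k)e^{-kt}. \tag{5}
$$

The poles of $f$ are $\pm iy_k$, where $y_k=2k+1$. Define
$$
F_Q(x)=\frac2\pi\sum_{k=0}^{Q-1}\Bigl(\frac{2a_kx}{x^2+y_k^2}+b_k\arctan\frac x{y_k}\Bigr),\qquad a_k=\sum_{j>k}\alpha_j,\quad b_k=\sum_{j>k}\gamma_j. \tag{6}
$$
The trace of $F_Q(X)$ involves only $Q$ shifted matrices:
$$
\operatorname{Tr}F_Q(X)=\frac2\pi\sum_{k=0}^{Q-1}\Bigl(2a_k\operatorname{Re}\operatorname{Tr}(X-iy_k)^{-1}+b_k\Bigl(\operatorname{Im}L(iy_k)+\frac{\pi N}2\Bigr)\Bigr). \tag{7}
$$

### 2.2. The error

We use the sine transforms
$$
f(x)=\frac2\pi\int_0^\infty\frac{\sin(xt/2)}{2\sinh(t/2)}\,dt,\qquad
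F_Q(x)=\frac2\pi\int_0^\infty\frac{\sin(xt/2)}t\,e^{-t/2}\sum_{k<Q}(a_kt+b_k)e^{-kt}\,dt .
$$
Summation by parts and (5) give
$$
(1-e^{-t})\sum_{k<Q}(a_kt+b_k)e^{-kt}=t-\frac{(p*p)(t)}{A_Q}.
$$
Hence
$$
f(x)-F_Q(x)=\frac2{\pi A_Q}\int_0^\infty\frac{\sin(xt/2)}t\,V(t)\,dt,\qquad V(t)=\frac{(p*p)(t)}{2\sinh(t/2)}. \tag{8}
$$

Put $\kappa=Q+\frac12$. We have $p(0)=1$, $|p|\le1$ and $|p'|\le Q(Q+1)$, so $|(p*p)(t)/t-1|\le Q(Q+1)t$. Also $0\le1-t/(2\sinh(t/2))\le t^2/24$. Therefore
$$
|V(t)-1|\le\kappa^2t,\qquad 0<t\le1.
$$

For larger $t$ we use the sharpened Bernstein inequality $|P_Q(\cos\theta)|^2\sin\theta\le2/(\pi\kappa)$, valid for $0\le\theta\le\pi$ [12]. Since $e^{-t}(1-e^{-t})\ge te^{-3t/2}$, it gives $|p(t)|\le(\pi\kappa)^{-1/2}t^{-1/4}e^{3t/8}$. We convolve this bound with itself, and note that $\Gamma(3/4)^2/(\pi\Gamma(3/2))<0.54$ and $t/(1-e^{-t})\le1+t$. The result is
$$
|V(t)|\le0.54\,\kappa^{-1}t^{-1/2}(1+t)e^{-t/8}.
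$$

Now split the integral in (8) at $t=\kappa^{-2}$. The sine integral is bounded by $1.86$, and $\kappa\ge3/2$. The absolute value of the integral is thus at most
$$
1.86+1+0.54\,\kappa^{-1}\bigl(2\kappa+\sqrt{8\pi}\bigr)<5.8<2\pi .
$$
As $x\to+\infty$ the integral tends to $\pi/2$, by the Riemann–Lebesgue lemma. We have proved the following.

**Theorem 1.** *For every $Q\ge1$,*
$$
\frac1{A_Q}\le\sup_{\mathbb R}|f-F_Q|\le\frac4{A_Q}.
$$
*In particular, $N-\operatorname{Tr}F_Q(X)$ is within $4N/A_Q$ of $N_e(\mu)$ for all Hermitian $H$, all real $\mu$ and all $0<\beta<\infty$.*

## 3. Logarithmic expansions based on Hankel approximation

We now discard the resolvent traces and let the shifts vary. Let $\mathcal R_Q$ be the set of real rational functions that are bounded on $\mathbb R$ and have at most $Q$ poles in the upper half plane, counted with multiplicity. The derivative of (3) belongs to $\mathcal R_Q$, so we first approximate $f'$. We use the identity
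$$
f'=\frac{\pi g}{1+g},\qquad g(x)=\operatorname{sech}\pi x. \tag{9}
$$
A Möbius transformation preserves the degree, so it suffices to approximate $g$. The Fourier transform of $g$ is a Cauchy kernel:
$$
\int_{\mathbb R}g(x)(uv)^{-1/2-ix}\,dx=\frac2{1+uv},\qquad 0<u,v<1. \tag{10}
$$
Here $u$ ranges over the slit $[0,1]$ and $-1/v$ over the slit $(-\infty,-1]$. Consider
$$
\tau(w)=c_0\int_0^w\frac{dt}{\sqrt{t(1-t^2)}},\qquad c_0\text{ chosen so that }\tau(1)=\pi. \tag{11}
$$
This maps the upper half plane onto a rectangle. The substitution $t\mapsto1/t$ shows that adjacent sides are equal, so the rectangle is the square $(0,\pi)+i(0,\pi)$. The two slits go to its bottom and top sides. The height of this square is the exponent in (4).

### 3.1. Approximation of the derivative

We recall the error bound for balanced truncation [5, 7]. Suppose that $\phi\in L^1(0,\infty)$, and that the operator with kernel $\phi(t+t')$ on $L^2(0,\infty)$ has summable singular values $\sigma_1\ge\sigma_2\ge\cdots$. Then for each $n$ there is a rational function of degree at most $n$ within $2\sum_{j>n}\sigma_j$ of $\int_0^\infty\phi(t)e^{-ixt}dt$, uniformly for real $x$.

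We apply this with
$$
W(x)=1+\frac{x^2}{Q^2},\qquad\phi(t)=\frac1{2\pi}\int_{\mathbb R}W(x)g(x)e^{ixt}\,dx .
$$
Then $Wg=2\operatorname{Re}\int_0^\infty\phi(t)e^{-ixt}dt$. By (10), the substitution $u=e^{-t}$, $v=e^{-t'}$ makes the operator unitarily equivalent to the one on $L^2(0,1)$ with kernel
$$
\frac1\pi\Bigl(1-\frac{D_uD_v}{Q^2}\Bigr)\frac1{1+uv},\qquad D_u=u\partial_u+\tfrac12 . \tag{12}
$$

Following the idea of [1], we bound its singular values with a Zolotarev function. Given $n\ge1$, choose the elliptic modulus $k$ with $K'/K=2n$. The standard bound for the modulus in terms of the nome gives $k\le4e^{-\pi n}$. Put
$$
Z(w)=\sqrt k\,\operatorname{cd}\bigl(2nK\tau(w)/\pi,\;k\bigr).
$$
As a function of $\tau$, this is even and elliptic of order $2n$ for the periods $2\pi$ and $2\pi i$. The inverse map $w(\tau)$ is even and elliptic of order two for the same periods. Hence $Z$ is rational of degree $n$.

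On the real axis $\operatorname{cd}$ and its derivative are bounded by $1$, and $\operatorname{cd}(y+iK')=1/(k\operatorname{cd}y)$. For $0<u<1$, both $Z(u)$ and $1/Z(-1/u)$ are therefore bounded by $\sqrt k$, and their derivatives by $Cn\sqrt k/\sqrt{u(1-u)}$. So the functions
$$
Z_1(u)=\frac{1-u}{1+u}Z(u),\qquad Z_2(v)=\frac1{Z_1(-1/v)}=-\frac{1-v}{(1+v)\,Z(-1/v)}
$$
satisfy $|Z_j|\le\sqrt k$ and $|D_uZ_j(u)|\le Cn\sqrt k$ on $(0,1)$. Write
$$
\frac1{1+uv}=\frac{1-Z_1(u)/Z_1(-1/v)}{1+uv}+\frac{Z_1(u)Z_2(v)}{1+uv}.
$$
Multiplied by the denominator of $Z_1(u)$, the first term becomes a polynomial in $u$ of degree at most $n$. Its rank is thus at most $n+1$, and the rank of its image under $D_uD_v$ is also at most $n+1$.

Adding these two kernels could double the rank. To avoid this we factor the differential operator. On functions of the product $uv$ we have $D_u=D_v$, so the kernel (12) also equals
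$$
\frac1\pi\Bigl(1+\frac{D_u}Q\Bigr)\Bigl(1-\frac{D_v}Q\Bigr)\frac1{1+uv}.
$$
This operator acts on each variable separately. It therefore takes the first term above to a kernel of rank at most $n+1$. It takes the second to a kernel bounded by $C(1+n/Q)^2k$. Consequently
$$
\sigma_{n+2}\le C(1+n/Q)^2e^{-\pi n}.
$$

For $Q\ge4$, truncation to degree $Q-2$ gives a function in $\mathcal R_{Q-2}$ within $Ce^{-\pi Q}$ of $Wg$. Dividing by $W$, we obtain $r_0\in\mathcal R_{Q-1}$ with
$$
|g-r_0|\le\delta/W\quad\text{on }\mathbb R,\qquad\delta=Ce^{-\pi Q}. \tag{13}
$$
For $Q<4$ this holds with $r_0=0$.

In the rest of this section $Q$ is large; bounded $Q$ is covered by increasing the constant in (4). Then $\delta\le\frac12$, and by (9) the function $r=\pi r_0/(1+r_0)\in\mathcal R_{Q-1}$ satisfies
$$
|f'-r|\le2\pi\delta/W\quad\text{on }\mathbb R. \tag{14}
$$
Integrating (14) already gives an error $CQe^{-\pi Q}$. The next two steps remove the factor $Q$.

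### 3.2. Location of the poles

Let $B$ be the Blaschke product of the upper half plane whose zeros are the poles of $r$ there. Put $\zeta=(x-iQ)/(x+iQ)$. We show that, for an absolute constant $c_1>0$,
$$
|B|\le3e^{-c_1Q}\quad\text{on the circle }|\zeta|=\tfrac12. \tag{15}
$$

Let $M_m(x)=\prod_{k=0}^{m-1}(x-iy_k)/(x+iy_k)$. Direct calculation gives
$$
|M_m'(iy_k)|^{-1}=2m\binom{m+k}k\binom{m-1}k\le16^m,\qquad 0\le k<m.
$$
Take $m=\lfloor Q/20\rfloor$. The function $(f'-r)BM_{2m}^2$ is analytic and bounded in the strip $0\le\operatorname{Im}x\le4m$. On the lower edge its modulus is at most $2\pi\delta$. On the upper edge it is at most $C$, because $f'$ has period $2i$ and $|rB|\le\sup_{\mathbb R}|r|\le C$. By the three lines theorem, its modulus is at most $C\delta^{1/2}$ for $0\le\operatorname{Im}x\le2m$.

Near $iy_k$ we have $f'(x)\sim-(2/\pi)(x-iy_k)^{-2}$. Evaluating at these points gives
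$$
|B(iy_k)|\le C\,16^{4m}\delta^{1/2},\qquad 0\le k<m.
$$
In the closed upper half plane $|M_m(x)/(x-iy_k)|\le1$. There the interpolant
$$
\ell(x)=\sum_{k<m}\frac{B(iy_k)\,M_m(x)}{M_m'(iy_k)(x-iy_k)}
$$
therefore satisfies $|\ell|\le Cm16^{5m}\delta^{1/2}\le CQ2^Qe^{-\pi Q/2}\le e^{-Q/2}$. Since $B-\ell$ vanishes at the zeros of $M_m$, the maximum principle gives $|B|\le2|M_m|+e^{-Q/2}$.

On $|\zeta|=\frac12$ we have $\operatorname{Im}x\ge Q/3$ and $|x|\le3Q$. Hence
$$
1-\Bigl|\frac{x-iy_k}{x+iy_k}\Bigr|^2=\frac{4y_k\operatorname{Im}x}{|x+iy_k|^2}\ge\frac{y_k}{12Q}.
$$
As $\sum_{k<m}y_k=m^2$, we get $|M_m|\le e^{-m^2/(24Q)}$ on this circle. This proves (15).

### 3.3. Integration

By (15), the poles already present can absorb the slowly varying part of the error. Let $G$ be a real antiderivative of $r$. Set $x=Q\tan(\theta/2)$ for $|\theta|<\pi$, so that $\zeta=-e^{i\theta}$ and $d\theta/dx=2/(QW)$. By (14), the function $E(\theta)=f(x)-G(x)$ satisfies $|E'|\le\pi\delta Q$.

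Let $a$ be the mean of $E'$ and put $d=\lfloor c_1Q\rfloor$. The function $E-a\theta$ extends to a periodic Lipschitz function. Convolving it with a Jackson kernel, which is nonnegative and has mass one, gives a real trigonometric polynomial $T$ of degree at most $d$ with
$$
|E-a\theta-T|\le C\delta Q/d\le C\delta,\qquad|a+T'|\le\pi\delta Q. \tag{16}
$$
Thus $a+T'=a+\operatorname{Re}\sum_{l=1}^dt_l\zeta^{-l}$ with $|t_l|\le2\pi\delta Q$.

Regard $B$ as a function of $\zeta$, and define
$$
p_l(\zeta)=\frac1{2\pi i}\oint_{|\omega|=1/2}\omega^{-l}\,\frac{1-B(\omega)/B(\zeta)}{\zeta-\omega}\,d\omega .
$$
The singularity at $\zeta=\omega$ is removable. So $p_l$ is rational, and its poles are among the zeros of $B$, counted with multiplicity. For $|\zeta|=1$, the term $1$ in the numerator contributes exactly $\zeta^{-l}$, and (15) gives $|p_l-\zeta^{-l}|\le3\cdot2^le^{-c_1Q}$.

Define $F$ by
$$
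F'(x)=r(x)+\frac2{QW(x)}\Bigl(a+\operatorname{Re}\sum_{l=1}^dt_lp_l(\zeta)\Bigr),\qquad F(0)=G(0)+T(0).
$$
Then $|F-G-a\theta-T|\le C\delta Q\,2^de^{-c_1Q}\le C\delta$. Together with (16), this gives $|f-F|\le C\delta$ on $\mathbb R$.

The poles of $F'$ in the upper half plane are among those of $r$, with one more at $iQ$. Hence $F'\in\mathcal R_Q$. Also $F'=O(x^{-2})$ at infinity. Moving the zeros of its denominator slightly, in conjugate pairs, makes the poles simple and changes $F'$ arbitrarily little in $L^1(\mathbb R)$. The antiderivative then has the form (3).

**Theorem 2.** *For every $Q\ge1$, $\mathcal E_Q\le Ce^{-\pi Q}$.*

## 4. Lower bounds based on Blaschke products

Fisher and Micchelli [4] bound $n$-widths from below by using the Borsuk–Ulam theorem to find a Blaschke product on which given functionals vanish. We use their device to perturb a density of states so that the electron count changes while $Q$ prescribed log-determinants do not.

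### 4.1. A test function

Let $z_1,\dots,z_Q$ lie in the closed upper half plane. We construct a function $S$ in the Hardy space $H^1$ of that half plane, continuous up to the real axis, with $S(z_j)=0$ for all $j$. At a repeated non-real point, $S$ will vanish to the corresponding order. On the real axis, $s=\operatorname{Im}S$ will satisfy
$$
|s|+|s'|\le\frac CW,\qquad\|s\|_1+\|s'\|_1\le C,\qquad\int_{\mathbb R}sf'\,dx\ge ce^{-\pi Q}. \tag{17}
$$

*Construction.* Now let $B$ be any Blaschke product of degree at most $Q$ in the unit disc, including its unimodular constant. Put
$$
\lambda=1-\frac1{2Q},\qquad\Phi(\omega)=\omega(1-\omega)^4B(\lambda\omega).
$$
The map $w=(1+\omega)^2/(4\omega)$ takes the disc onto the complement of $[0,1]$, with $0\mapsto\infty$. By Cauchy's formula,
$$
\Phi(\omega(w))=\int_0^1\frac{m_1(u)}{w-u}\,du,\qquad m_1\Bigl(\cos^2\frac\theta2\Bigr)=\frac{\Phi(e^{i\theta})-\Phi(e^{-i\theta})}{2\pi i},\quad 0<\theta<\pi.
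$$
For $0<v<1$ let $\omega_v=\omega(-1/v)$, so that $-\frac15<\omega_v<0$. Then
$$
J(v):=\int_0^1\frac{m_1(u)}{1+uv}\,du=-\frac{\Phi(\omega_v)}v .
$$
Choose a measurable $m_2$ with $|m_2|=1$ and $m_2J=i|J|$.

For real $\psi\in L^2(\mathbb R)$, let $\mathcal C\psi(z)=\frac1{\pi i}\int\frac{\psi(x)}{x-z}dx$. This is the function in $H^2$ whose real part on the axis is $\psi$. For $j=1,2$ define
$$
\varphi_j(x)=\int_0^1m_j(u)u^{-1/2-ix}\,du,\qquad\psi_j=(1+g)\operatorname{Re}\varphi_j,\qquad\Psi_j=\mathcal C\psi_j,
$$
and put $S=\Psi_1\Psi_2$.

Note that $\varphi_j(x)=\int_0^\infty e^{-t/2}m_j(e^{-t})e^{ixt}dt$ and $|m_j|\le C$. Hence $\varphi_j\in H^2$, and each derivative of $\varphi_j$ is bounded in $L^2\cap L^\infty$ independently of $Q$ and $B$. Also
$$
\Psi_j=\varphi_j+\mathcal C(g\operatorname{Re}\varphi_j),
$$
and the functions $g\operatorname{Re}\varphi_j$ form a bounded set of Schwartz functions. We use the identity $z\,\mathcal C\psi(z)=\mathcal C(x\psi)(z)-\frac1{\pi i}\int\psi$. It shows that $\mathcal C(g\operatorname{Re}\varphi_j)$ and its derivative are $O((1+|x|)^{-1})$ on the axis, and $O((1+|x|)^{-2})$ if $\int g\operatorname{Re}\varphi_j=0$.

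*Choice of $B$.* We impose the conditions
$$
\Psi_1(z_j)=0\quad(1\le j\le Q),\qquad\int g\operatorname{Re}\varphi_1\,dx=0, \tag{18}
$$
using derivatives at repeated non-real points. These are $2Q+1$ real equations. Their left sides are odd in $B$ and, since $\lambda<1$, continuous under locally uniform convergence of $B$.

Prescribe a unit vector of $\mathbb C^{Q+1}$ as the first $Q+1$ Taylor coefficients of a function on the disc. By the Carathéodory–Fejér theorem, the function of least supremum norm with these coefficients is unique. It is a positive multiple of a Blaschke product of degree at most $Q$. The multiple is a norm of the vector, so it varies continuously. By uniqueness and Montel's theorem, the Blaschke product is an odd continuous function of the vector. The Borsuk–Ulam theorem on the sphere of dimension $2Q+1$ now gives a $B$ satisfying (18).

*Size of $s$.* The functions $\Psi_j$ and $\Psi_j'$ are bounded in $L^2\cap L^\infty$. The second estimate in (17) follows by the Cauchy–Schwarz inequality.

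For the first estimate, Cauchy's inequalities give $|\partial_\theta^lB(\lambda e^{i\theta})|\le CQ^l$ for $l\le2$. We have $u\partial_u=-\cot(\theta/2)\partial_\theta$, and $\Phi$ contains the factor $(1-\omega)^4$. Hence $|(u\partial_u)^lm_1|\le CQ^l$ for $l\le2$, and both $m_1$ and $u\partial_um_1$ vanish at $u=1$. Two integrations by parts give $|\varphi_1|+|\varphi_1'|\le CQ^2/x^2$. With the last condition in (18), this yields $|\Psi_1|+|\Psi_1'|\le C/W$, and the first estimate follows.

*Pairing with $f'$.* Let $b$ be $g$ or $f'$, and let $\chi_1,\chi_2\in L^2$ be real. Splitting the left side below into two principal value integrals gives
$$
\iint\frac{b(x)-b(y)}{x-y}\chi_1(x)\chi_2(y)\,dx\,dy=\pi\int b\,\operatorname{Im}(\mathcal C\chi_1\,\mathcal C\chi_2)\,dx. \tag{19}
$$
By (9),
$$
f'(x)-f'(y)=\frac{\pi\,(g(x)-g(y))}{(1+g(x))(1+g(y))}.
$$
The denominators cancel the factors $1+g$ in $\psi_1$ and $\psi_2$. Apply (19) first with $b=f'$, $\chi_j=\psi_j$, and then with $b=g$, $\chi_j=\operatorname{Re}\varphi_j$. Using (10), we obtain
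$$
\int sf'\,dx=\pi\operatorname{Im}\int g\varphi_1\varphi_2\,dx=2\pi\operatorname{Im}\int_0^1m_2J\,dv=2\pi\int_0^1|J|\,dv. \tag{20}
$$

To estimate the last integral we return to the square (11). Extend $\operatorname{Im}\tau$ evenly across the real axis. It equals $0$ on $[0,1]$ and $\pi$ on $(-\infty,-1]$, and it is harmonic elsewhere. It is therefore the Green potential, in the complement of $[0,1]$, of the probability measure $|d\tau|/\pi$ on $(-\infty,-1]$. In the variable $v=-1/w$ this measure is
$$
d\nu=\frac{c_0\,dv}{\pi\sqrt{v(1-v^2)}}.
$$
Write $B_a(\omega)=(\omega-a)/(1-\bar a\omega)$. Since the potential is at most $\pi$,
$$
\int\log|B_a(\omega_v)|\,d\nu\ge-\pi
$$
for $|a|<1$. This also holds for $1\le|a|<2$, because then $|B_a(\omega_v)|\ge1$. For $|a|<1$ and $|\omega|\le\frac15$ we have
$$
|B_a(\lambda\omega)|=\lambda\,|B_{a/\lambda}(\omega)|\,\Bigl|\frac{1-\bar a\omega/\lambda}{1-\bar a\lambda\omega}\Bigr|\ge e^{-C/Q}|B_{a/\lambda}(\omega)|.
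$$
Summing over the factors of $B$ gives $\int\log|B(\lambda\omega_v)|\,d\nu\ge-\pi Q-C$.

Finally, $|\omega_v|/v=(1+\omega_v)^2/4$, so $|J(v)|\ge c|B(\lambda\omega_v)|$. The function $\log(d\nu/dv)$ is $\nu$-integrable, and Jensen's inequality gives
$$
\int_0^1|J|\,dv\ge c\exp\int\log|B(\lambda\omega_v)|\,d\nu\ge ce^{-\pi Q}.
$$
With (20), this completes the proof of (17).

### 4.2. Fixed shifts

Since $S\in H^1$, Cauchy's formula and integration by parts give
$$
\int s\,dx=0,\qquad\int\frac{s(x)}{x-z}\,dx=\pi S(z),\qquad\int s'(x)\log(x-z)\,dx=-\pi S(z) \tag{21}
$$
for $\operatorname{Im}z>0$. The last identity extends to real $z$ by continuity.

Let $F$ have the form (3), and construct $s$ for its shifts. Then $\int s'F\,dx=0$, and (17) gives
$$
ce^{-\pi Q}\le\Bigl|\int s'(f-F)\,dx\Bigr|\le C\sup_{\mathbb R}|f-F|.
$$

**Theorem 3.** *For every $Q\ge1$, $\mathcal E_Q\ge ce^{-\pi Q}$. Hence (4) holds.*

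### 4.3. Adaptive shifts

Consider a deterministic algorithm that chooses $z_1,\dots,z_Q$ successively in the closed upper half plane. After each choice it receives $L(z_j)/N$ to within a fixed positive tolerance, which may be arbitrarily small. At a real shift we use the limit from above, so inertia counts are included. The algorithm receives nothing else, not even $N$. It may process the answers in any way and must return an estimate of $N_e(\mu)/N$.

Answer each query by $\int\log(x-z_j)\,n_0(x)\,dx$, where $n_0=1/(\pi QW)$ is a probability density. This determines the shifts and the output. Construct $s$ for these shifts. By (17), for a small absolute constant $c_2$ the functions
$$
n_\pm=n_0\pm c_2s'/Q
$$
are probability densities. By (21) they give exactly the same answers as $n_0$. However, the means of $f$ under $n_+$ and $n_-$ differ by at least $ce^{-\pi Q}/Q$.

Take diagonal matrices $X_\pm$ whose entries are $N$ independent samples from $n_\pm$. By the law of large numbers, for large $N$ there are realizations with two properties. All the answers given lie within the tolerance for both matrices, and the two values of $N_e/N$ differ by at least half the amount above. The output is the same for both, so it misses one of them by at least half their difference.

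Suppose the algorithm also receives $N^{-1}\operatorname{Tr}(X-z_j)^{-1}$ at its non-real shifts, to the same tolerance. We then list those shifts twice and use Section 4.1 with $2Q$ in place of $Q$. Differentiating (21) gives $\int s'(x)(x-z_j)^{-1}dx=\pi S'(z_j)=0$, and the same argument applies.

**Theorem 4.** *In this model, the worst-case error in $N_e/N$ over Hermitian matrices of all sizes and spectral widths is at least $ce^{-\pi Q}/Q$. If resolvent traces are also supplied, it is at least $ce^{-2\pi Q}/Q$.*

With determinants alone, adaptivity and nonlinear processing can thus save at most $\pi^{-1}\log\log(1/\epsilon)+O(1)$ factorizations in this model.

### 4.4. Change of chemical potential

The same estimates apply to the full Fermi operator when only $\mu$ changes. Let $\mu$ be the midpoint of $\mu_1<\mu_2$, and put $\eta=\beta(\mu_2-\mu_1)/2$. The addition formula for $\tanh$ gives
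$$
\rho(\mu_2)-\rho(\mu_1)=f_\eta(X),\qquad f_\eta=\frac{2g\sinh\eta}{1+g\cosh\eta}.
$$

Take $r_0$ and $\delta$ from (13). If $\delta\cosh\eta\le\frac12$, substituting $r_0$ for $g$ approximates $f_\eta$ to within $4\delta\sinh\eta$. Otherwise the zero function does so, since $|f_\eta|\le2\tanh\eta$. As before, a small perturbation makes the poles simple.

Conversely, (17) and (21) show that every function in $\mathcal R_Q$ has uniform distance at least $ce^{-\pi Q}$ from $f'$. By (9), $f'$ is a real Möbius transform of $f_\eta$, and this transform is Lipschitz near the closure of the range of $f_\eta$. Applying it to a sufficiently accurate approximant of $f_\eta$ transfers the lower bound, with a constant depending on $\eta$.

**Theorem 5.** *For $\eta>0$ and $Q\ge1$, the least uniform error on $\mathbb R$ in approximating $f_\eta$ by the right side of (1) lies between $c(\eta)e^{-\pi Q}$ and $C\sinh(\eta)\,e^{-\pi Q}$, where $c(\eta)>0$. In particular, for $0<\epsilon<1$ the difference $\rho(\mu_2)-\rho(\mu_1)$ can be approximated to within $\epsilon$ in operator norm with at most*
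$$
\frac1\pi\Bigl(\log\frac1\epsilon+\frac{\beta(\mu_2-\mu_1)}2\Bigr)+C
$$
*shifted inverses and their adjoints, for any spectral width.*

## 5. Numerical values

The tables below come from evaluating the formulas of Section 2, not from experiments on a model Hamiltonian. Table 1 gives the guaranteed error of (7), rounded upward.

| $Q$ | $A_Q$ | Bound on the error in $N_e/N$ |
|---|---|---|
| 2 | 73 | $5.5\times10^{-2}$ |
| 3 | 1,445 | $2.8\times10^{-3}$ |
| 4 | 33,001 | $1.3\times10^{-4}$ |
| 5 | 819,005 | $4.9\times10^{-6}$ |
| 6 | 21,460,825 | $1.9\times10^{-7}$ |
| 7 | 584,307,365 | $6.9\times10^{-9}$ |

*Table 1. The bound $4/A_Q$, valid for every $\beta\Delta E$.*

Table 2 lists the exact weights for $Q=6$. All the $a_k$ and $b_k$ lie between $0$ and $1$. The last column sums to $A_6-1$, in agreement with the limit of (8) at infinity.

| $y_k$ | $A_6a_k$ | $A_6b_k$ |
|---|---|---|
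| 1 | 21,460,824 | 9.8 |
| 3 | 21,459,060 | 10,157 |
| 5 | 21,282,660 | 645,617 |
| 7 | 18,460,260 | 6,265,777 |
| 9 | 8,537,760 | 11,471,152 |
| 11 | 853,776 | 3,068,111.2 |

*Table 2. Weights of the six-frequency formula.*

For comparison, the gapless contour expansion in [10] uses 58 to 92 poles at tolerance $10^{-6}$ as $\beta\Delta E$ runs from about $4\times10^3$ to $4\times10^6$. At the same tolerance, the empirical formula of [13] gives about 13 factorizations for $\beta\Delta_{\rm occ}=10^3$ and about 24 for $\beta\Delta_{\rm occ}=10^6$. Those expansions also deliver the electron density, so the comparison concerns only steps in which the count alone is needed.

## 6. Conclusion

The factor $\log(\beta\Delta E)$ can be removed from the cost of evaluating the electron count. For expansions (3) valid on the whole real line, $\pi^{-1}\log(1/\epsilon)+O(1)$ factorizations are necessary and sufficient. The same rate applies to a pole expansion that moves the Fermi operator through a fixed change of $\beta\mu$.

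Adding determinants to a pole expansion does not give this gain for the density itself. Suppose that $\rho_{11}$ is approximated to within $\epsilon$ by $r(X)_{11}$ plus any function of the log-determinants, with $r\in\mathcal R_Q$ fixed. The matrices $\operatorname{diag}(x,0)$ and $\operatorname{diag}(0,x)$ have the same shifted determinants. Hence $r$ plus a constant approximates $1-f$ to within $2\epsilon$, and (2) applies with $2\epsilon$ in place of $\epsilon$.

Some questions remain open. We have not tracked the constants in (4) or studied rounding errors. When resolvent traces are also used, Theorems 1 and 4 place the best asymptotic gain per shift between $(1+\sqrt2)^4\approx34$ and $e^{2\pi}\approx535$, and we have not determined it.
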